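# ON A BARRIER TO Q-SUPERLINEAR CONVERGENCE FOR POSITIVE DEFINITE SECANT METHODS IN CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-step quasi-Newton methods for equality constrained optimization whose matrices are positive definite and satisfy the usual secant equation for the Lagrangian. We give one polynomial problem, satisfying the second order sufficiency conditions, on which every such method fails to converge Q-superlinearly if it starts from the identity matrix and its matrices grow at most exponentially. The failure occurs on an open set of starting points whose closure contains the solution. Safeguards that react only to poor curvature rescue neither BFGS nor any bounded update. For bounded continuous updates with an inexact initial projected Hessian, even two-step superlinear convergence fails from some starting points, on an open set of problems. In the other direction, BFGS becomes locally Q-superlinearly convergent under second order sufficiency when updates are skipped according to a test that ignores curvature.

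**1. Introduction.** Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth, and let $l(x,\lambda)=f(x)+\lambda^Tg(x)$ be the Lagrangian of the problem

$$\text{(NLP)}\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)=0 .$$

Near a solution, the quasi-Newton form of sequential quadratic programming computes a step and a multiplier from

$$B_ks_k+l_x(x_k,\lambda_{k+1})=0,\qquad g(x_k)+\nabla g(x_k)^Ts_k=0,\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

Two things are customarily asked of the symmetric matrices $B_k$. They should be positive definite, and they should satisfy the secant equation

$$B_{k+1}s_k=y_k\equiv l_x(x_{k+1},\lambda_{k+1})-l_x(x_k,\lambda_{k+1}). \tag{1.2}$$

The two demands are compatible exactly when $s_k^Ty_k>0$. The standard choice is the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{r_kr_k^T}{s_k^Tr_k},\qquad r_k=\theta_ky_k+(1-\theta_k)B_ks_k. \tag{1.3}$$

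The undamped formula has $\theta_k=1$. Powell [9] takes the largest $\theta_k\le1$ for which $s_k^Tr_k\ge0.2\,s_k^TB_ks_k$.

Let $H$ be the Hessian of the Lagrangian at a solution $x^*$, and let $P$ project onto the tangent space of the constraints there. Powell [10] proves R-superlinear convergence of his method under assumptions that include convergence of the iterates. He also gives a sufficient condition for two-step Q-superlinear convergence, without verifying it for his update.

Boggs, Tolle and Wang [2] show that, under boundedness assumptions on the $B_k$, a linearly convergent sequence $\{x_k\}$ converges Q-superlinearly if and only if

$$|P(B_k-H)s_k|=o(|s_k|). \tag{1.4}$$

They verify (1.4) for the BFGS and DFP updates when $H$ is positive definite. Second order sufficiency, however, makes $H$ positive definite only on the tangent space. They ask whether positive definite updates, suitably safeguarded, can guarantee Q-superlinear convergence in that case. See [1] for a survey.

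The positive results known to us give up one of the two demands. Han [7] uses an update that need not preserve positive definiteness. Tapia [11] and Byrd, Tapia and Zhang [6] build their updates on an augmented Lagrangian, and obtain a Q-superlinear rate for a sufficiently large penalty parameter. Nocedal and Overton [8] and Byrd and Nocedal [5] apply BFGS to the reduced Hessian only, skip it on steps that are far from tangential, and obtain a two-step rate.

The negative results known to us concern other algorithms. Byrd [3] and Yuan [13] show that reduced Hessian methods can be only two-step superlinear. Wu, Wang and Hu [12] give a counterexample to primal superlinear convergence of the stabilized method with exact Hessians.

This paper shows that the two demands themselves are an obstacle, whatever formula is used to meet them. Theorem 3.1 exhibits a problem in five variables with the following property. From an open set of starting points and $B_0=I$, *every* positive definite sequence that satisfies (1.2) and grows at most exponentially makes only linear progress at every third step. The matrices may depend on the whole history, be random, or be chosen with full knowledge of the problem. Along these runs $s_k^Ty_k$ is always positive. For BFGS and for bounded updates, $s_k$, $y_k$ and $B_ks_k$ can even be made to agree to any relative accuracy, so curvature safeguards never act (Theorem 3.2).

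The loss of accuracy has a simple cause. Let $H=\operatorname{diag}(1,-1)$, with the first axis tangent to the constraint. A step along $(\xi,1)$ with $|\xi|>1$ has positive curvature. Yet every positive definite solution of (1.2) then has leading entry at least $\xi^2/(\xi^2-1)$, whereas the correct value is 1. The work lies in forcing such steps to recur forever, for all choices of the matrices.

The five-variable problem is specially built, but Theorem 4.1 shows that the obstacle survives perturbation. On an open set of problems in the plane, every bounded continuous secant rule with $P(B_0-H)\ne0$ has runs that are not even two-step Q-superlinear.

Finally, Theorem 5.1 gives a remedy. If (1.3) is skipped whenever $|g(x_k)|>|s_k|^{3/2}$, the method converges locally and Q-superlinearly from any positive definite $B_0$. No penalty parameter or extra evaluation is needed.

All our results are local. The negative ones concern the vector $y_k$ in (1.2), formed with the multiplier from (1.1) as in [2]. They say nothing about matrices that grow faster than exponentially.

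**2. Notation and standing assumptions.** The functions $f$ and $g$ are of class $C^3$ near $x^*$. The $n\times m$ matrix $A=\nabla g(x^*)$ has rank $m$, and $l_x(x^*,\lambda^*)=0$. The matrix $H=l_{xx}(x^*,\lambda^*)$ is positive definite on the null space of $A^T$, and $P$ is the orthogonal projector onto that space. Norms are Euclidean. We put

$$E_k=B_k-H,\qquad G_k=\int_0^1l_{xx}(x_k+\theta s_k,\lambda_{k+1})\,d\theta,$$

so that $y_k=G_ks_k$. When a single step is discussed, we drop the index $k$, mark new quantities by $+$, and write $\lambda$ for $\lambda_{k+1}$.

In §§3 and 4 the tangent space is the first coordinate axis, with coordinate $u$ and unit vector $\mathbf e_u$. Letter subscripts denote components. The next lemma contains all that we use about a general update.

LEMMA 1. *Let $B^+$ be positive definite and satisfy (1.2), and let $s=s_u(1,\tau^T)^T$ with $s_u\neq0$. Let $D$ be $B^+-G$ with its first row and column deleted. Then*

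$$B^+-G=\begin{bmatrix}\tau^TD\tau&-\tau^TD\\-D\tau&D\end{bmatrix},\qquad B^+_{uu}\ge\frac{y_u^2}{s^Ty}.$$

*Proof.* The symmetric matrix $B^+-G$ annihilates $s$, which gives the identity. The inequality is the Cauchy–Schwarz inequality $(\mathbf e_u^TB^+s)^2\le B^+_{uu}\,s^TB^+s$. ∎

**3. A problem that defeats all updates of moderate growth.** Write $x=(u,v,w,z,t)$ and consider

$$\begin{aligned}&\text{Minimize } \tfrac12(u^2-v^2+w^2+z^2+t^2)+u^2t\\&\text{subject to } v+uw=0,\quad w+uz=0,\quad z+t^4=0,\quad t+u^6=0.\end{aligned} \tag{3.1}$$

The assumptions of §2 hold with $x^*=0$, $\lambda^*=0$ and $H=\operatorname{diag}(1,-1,1,1,1)$. Label the four multipliers $\lambda_v,\lambda_w,\lambda_z,\lambda_t$. The linearized constraints are

$$t^+=5u^6-6u^5u^+,\quad z^+=3t^4-4t^3t^+,\quad w^+=-zs_u-uz^+,\quad v^+=-ws_u-uw^+. \tag{3.2}$$

The first two components of the first equation in (1.1) are

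$$u^+=-(Es)_u-2ut-\lambda_vw-\lambda_wz-6\lambda_tu^5,\qquad \lambda_v=v^+-(Es)_v. \tag{3.3}$$

Fix $\sigma>1$. In Lemmas 2 and 3 all matrices $B$ are positive definite, have norm at most some $M\ge2$, and are linked by (1.2).

To allow $M$ to grow, in this section $a=O(b)$ means $|a|\le M^Nb$ with an exponent $N$ that depends only on $\sigma$. We write $a\asymp b$ if $a=O(|b|)$ and $b=O(|a|)$. Estimates are expressed in a scale $h>0$ that is assumed to satisfy

$$M^Lh\le1. \tag{3.4}$$

Here $L$ is large and depends only on $\sigma$. Only finitely many exponents $N$ occur, so we may suppose that $M^N\le h^{-0.05}$ for all of them.

Suppose that $x=O(h)$ and $B_{uu}\ge\frac12$. With $A$ in place of $\nabla g(x)$, the linear system (1.1) is solved by substitution, and its inverse matrix is $O(1)$. By (3.4) the same bound holds for the system itself. Hence

$$s,\ x^+,\ \lambda,\ G-H=O(|x|),\qquad \lambda=-A^T(Hx^++Es)+O(|x|^2). \tag{3.5}$$

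The first row of $l_{xx}-H$ is $(2t+30\lambda_tu^4,\,0,\,\lambda_v,\,\lambda_w,\,2u)$. By Lemma 1, the first row of $E^+$ is therefore

$$\big(t+t^++O(|\lambda|h^4+|\tau|^2),\ \ O(|\tau|),\ \ \lambda_v+O(|\tau|),\ \ \lambda_w+O(|\tau|),\ \ u+u^++O(|\tau|)\big). \tag{3.6}$$

The iteration will alternate between two configurations. The first is the open set

$$S=\{x:\ |u|^{3.5}<|z|<|u|^{3.4},\quad |v|,|w|<|u|^{3.4},\quad |t|<|u|^{4.6}\}.$$

For the second, put $d_\xi=(\xi,1,0,0,0)^T$. Call $(x,B)$ *oblique with slope $\xi$* if there are numbers $p\asymp h$ and $\alpha$, with $\alpha=O(h^{5.4})$ and $h^{5.8}=O(|\alpha|)$, such that

$$\begin{gathered}x=\alpha\,(d_\xi+O(h^{0.1})),\qquad w,z=O(h^{18.8}),\qquad t=5p^6+O(h^{10}),\\ \mathbf e_u^TE=\big(O(h^{3.4}),\ O(h^{3.4}),\ O(h^2),\ O(h^2),\ p+O(h^{3.4})\big).\end{gathered} \tag{3.7}$$

LEMMA 2. *Let $x_k\in S$, $h=|u_k|$, $\kappa=(E_k)_{uu}\ge1/M$ and $\xi=(E_k)_{uv}/\kappa$. Then $s_k$ and $s_{k+1}$ are nonzero multiples of $\mathbf e_u+O(h)$,*

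$$E_{k+1}\mathbf e_u=O(h),\qquad \frac{|x_{k+1}|}{|x_k|}=\frac{\kappa}{1+\kappa}+O(h),$$

*and $(x_{k+2},B_{k+2})$ is oblique with slope $\xi$.*

*Proof.* Take $k=0$. For the first step, (3.2) and (3.5) give in turn

$$t_1=O(h^6),\quad z_1=O(h^{18.4}),\quad w_1=-z_0s_u+O(h^{19.4})=O(h^{4.4}),\quad v_1=O(h^{4.4}).$$

Thus the last four components of $s_0$ are $O(h^{3.4})$. By (3.3),

$$u_1=-\kappa s_u+O(h^{3.4}),\qquad \lambda_v=-\xi\kappa s_u+O(h^{3.4})=\xi u_1+O(h^{3.4}).$$

Since $s_u=u_1-u_0$, we obtain $u_1=\kappa u_0/(1+\kappa)+O(h^{3.4})$. Put $p=u_1$. Then $p\asymp h$, $s_u\asymp h$, $w_1\asymp hz_0$ and $\tau=O(h^{2.4})$. By (3.6),

$$\mathbf e_u^TE_1=\big(O(h^{4.6}),\ O(h^{2.4}),\ \xi p+O(h^{2.4}),\ O(h),\ O(h)\big).$$

For the second step, (3.2) gives

$$t_2=O(h^6),\quad z_2=O(h^{24}),\quad w_2=O(h^{19.4}),\quad v_2=w_1(p-u_2)+O(h^{20.4}).$$

Hence

$$s_1=\big(O(h),\ O(h^{4.4}),\ -w_1+O(h^{19.4}),\ O(h^{18.4}),\ O(h^6)\big)^T,$$

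and by (3.5) the multiplier of this step is $O(h^2)$. Substitution in (3.3) yields

$$u_2=\xi pw_1+O(h^{5.6}).$$

Put $\alpha=pw_1\asymp h^2z_0$, so that $\alpha=O(h^{5.4})$ and $h^{5.5}=O(|\alpha|)$. Then $u_2=O(h^{5.4})$, $v_2=\alpha+O(h^{9.8})$ and $t_2=5p^6+O(h^{10.4})$. This proves the first line of (3.7). On this step $s_u\asymp h$ and $\tau=O(h^{3.4})$, so the second line follows from (3.6). ∎

LEMMA 3. *Let $(x,B)$ be oblique with slope $\xi$, where $(1+\sigma)/2\le|\xi|\le2\sigma$. Then $s$ is a nonzero multiple of $d_\xi+O(h^{0.1})$, $x^+\in S$ and $u^+\asymp h^7$. Moreover,*

$$E^+d_\xi=O(h^{0.1}),\qquad E^+_{uu}\ge\frac1{\xi^2-1}-O(h^{0.1}),\qquad \frac{E^+_{uv}}{E^+_{uu}}=-\xi+O(h^{0.1}). \tag{3.8}$$

*Proof.* By (3.5), $s$, $x^+$ and $\lambda$ are $O(h^{5.4})$. Equations (3.2) give

$$t^+=O(h^{32.4}),\qquad z^+\asymp h^{24},\qquad w^+,v^+=O(h^{24.2}).$$

By (3.3) and (3.7),

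$$u^+=pt+O(h^{8.8})=5p^7+O(h^{8.8})\asymp h^7.$$

Thus $|u^+|^{3.5}\asymp h^{24.5}$, $|u^+|^{3.4}\asymp h^{23.8}$ and $|u^+|^{4.6}\asymp h^{32.2}$. Each inequality defining $S$ holds at $x^+$ with a factor of at least $h^{0.2}$ to spare, which absorbs the powers of $M$.

Since $x^+=O(h^7)$, we have $s=-\alpha(d_\xi+O(h^{0.1}))$. The first relation in (3.8) follows from $E^+s=(G-H)s$. The second follows from Lemma 1, because $y_u^2/s^Ty=\xi^2/(\xi^2-1)+O(h^{0.1})$. In particular, $E^+_{uu}\ge1/(4\sigma^2)$. Dividing the first component of the first relation by $E^+_{uu}$ gives the third. ∎

The last relation in (3.8) is the point of the construction. The update controls the size of the error $E^+_{uu}$, subject to a positive lower bound. It has essentially no control over the slope of the next oblique step.

THEOREM 3.1. *Let $\sigma>1$, $K\ge1$ and $0<\rho<\sigma^{-2}$. There is an open set $\Omega\subset\mathbb R^5$, whose closure contains $x^*=0$, with the following property. Apply (1.1) to (3.1) with $x_0\in\Omega$ and $B_0=I$. Let $B_1,B_2,\dots$ be any symmetric positive definite matrices that satisfy (1.2) and $|B_k|\le K^k$. Then:*

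(i) *$x_k\ne0$ for all $k$, $x_k\to0$, and $|x_{k+1}|\ge\rho|x_k|$ whenever $k\equiv2\pmod 3$.*

(ii) *For every $k$,*

$$s_k^Ty_k\ge\frac{\sigma^2-1}{2(\sigma^2+1)}|s_k|^2,\qquad |y_k-s_k|\le\frac2\sigma|s_k|,\qquad |y_k-B_ks_k|\le\frac2\sigma(1+|B_k|)|s_k|.$$

*For a given $k$, conclusion* (ii) *requires the hypotheses only on $B_1,\dots,B_k$.*

*Proof.* For small $r>0$, let

$$\Omega=\{x:\ 0<|u|<r,\quad |u|^{4.8}<|w|<|u|^{4.7},\quad |2t+\sigma w|<u^6,\quad |v|<u^6,\quad |z|<u^{20}\}.$$

Group 0 consists of steps 0 and 1, with scale $h_0=|u_0|$. For $j\ge1$, group $j$ consists of steps $3j-1$, $3j$ and $3j+1$, with scale $h_j=|u_{3j-1}|$. In group $j$ we use the bound $M_j=K^{3j}\max\{4\sigma^2,K^3\}$. Condition (3.4) holds in group 0 if $r$ is small.

Consider step 0, with $p=u_0$, $h=h_0$ and $\alpha=pw_0$. From (3.2),

$$t_1=O(h^6),\quad z_1=O(h^{18.8}),\quad w_1=O(h^{19.8}),\quad v_1=w_0(p-u_1)+O(h^{20.8}).$$

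Since $E_0=\operatorname{diag}(0,2,0,0,0)$, (3.5) gives $\lambda=O(h^2)$. Then (3.3) gives

$$u_1=-2pt_0+O(h^{6.7})=\sigma\alpha+O(h^{6.7}).$$

It follows that $v_1=\alpha+O(h^{10})$, $t_1=5p^6+O(h^{10})$ and $\tau=O(h^{3.7})$. Together with (3.6), this shows that $(x_1,B_1)$ is oblique with slope $\xi_0=\sigma$.

Now apply Lemmas 3 and 2 alternately. We check that their hypotheses persist. Lemma 3 returns the iterate to $S$, whose definition contains no constants, so the exponents $N$ do not accumulate. It also gives $\kappa\ge1/(4\sigma^2)$ and $h_{j+1}\le h_j^2$. Since $M_{j+1}\le M_j^2$, condition (3.4) passes to the next group.

An error $O(h_j^{0.1})$ is at most $h_j^{0.05}$, and $\sum_jh_j^{0.05}\to0$ as $r\to0$. The slopes satisfy $|\xi_{j+1}+\xi_j|\le h_j^{0.05}$. Hence all the $|\xi_j|$ are as close to $\sigma$ as we please, and the induction continues indefinitely. In particular, $x_k\neq0$ and $x_k\to0$.

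For $k\equiv2\pmod3$, Lemma 2 and (3.8) bound $|x_{k+1}|/|x_k|$ below by $\sigma^{-2}$ minus a quantity that tends to zero with $r$, uniformly in $k$. This proves (i).

Up to relative errors that are uniformly small in the same sense, $y_k=Hs_k$ and $s_k$ is parallel to $\mathbf e_u$ or to some $d_{\xi_j}$. This gives the first two inequalities in (ii).

For the third, note that $|E_k|\le1+|B_k|$. If $k\not\equiv2$, then $E_k\mathbf e_u$ is small. If $k\equiv2$, then by (3.8) it differs from $-E_k\mathbf e_v/\xi$ by a small vector, where $\xi$ is the slope of the preceding step. In both cases $|E_ks_k|/|s_k|$ is at most $|E_k|/\inf_j|\xi_j|$ plus a small error. The estimates for $s_k$ never use $B_{k+1}$, which proves the last assertion. ∎

By (ii), the BFGS and DFP updates and all their convex combinations are well defined along these runs. They satisfy $|B_{k+1}|\le C(1+|B_k|)$ with $C$ depending only on $\sigma$, so the theorem covers them with $K=2C$. By taking $\sigma$ near 1, we can make $\rho$ as close to 1 as we wish. The failure is not caused by a poor initial matrix, since $P(B_0-H)=0$.

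Taking $\sigma$ large disposes of safeguards. Given $\varepsilon>0$, call step $k$ *benign* if

$$|y_k-s_k|\le\varepsilon|s_k|\quad\text{and}\quad|y_k-B_ks_k|\le\varepsilon|s_k|.$$

For $\varepsilon\le\frac12$, Powell's damping is inactive on a benign step. So is any rule that skips or modifies the update only when $s_k^Ty_k$ is below a fixed fraction, less than one, of $|s_k|^2$, $|s_k||y_k|$ or $s_k^TB_ks_k$, provided $\varepsilon$ is small enough.

THEOREM 3.2. *Let $\varepsilon>0$, and apply to (3.1) any updating scheme with $B_0=I$ that has one of the following two properties.*

(a) *For some constant $K\ge1$, if steps $0,\dots,k$ are benign, then $B_{k+1}$ is positive definite, satisfies (1.2) and has norm at most $K$.*

(b) *If steps $0,\dots,k$ are benign, then $B_{k+1}$ is the undamped BFGS update of $B_k$.*

*Then, for an open set of starting points whose closure contains $x^*$, the iterates converge Q-linearly but not Q-superlinearly.*

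*Proof.* In case (a), choose $\sigma\geq2$ with $2(1+K)/\sigma\le\varepsilon$. By Theorem 3.1(ii) and induction, every step is benign, so part (i) applies. The error ratios tend to zero for $k\not\equiv2$. By Lemma 2, their upper limit for $k\equiv2$ is at most $1-1/K$.

In case (b), it suffices to show that the undamped BFGS runs of Theorem 3.1 satisfy $|B_k|\le10$ when $\sigma\ge2$ and $r$ is small. The preceding argument then applies with $K=10$. For every vector $a$ and scalar $\gamma$, the BFGS update satisfies

$$a^TB^+a\le(a-\gamma s)^TB(a-\gamma s)+(y^Ta)^2/s^Ty. \tag{3.9}$$

The following comparisons hold up to errors $O(h_j^{0.1})$, whose sum is small. With $\gamma=0$, (3.9) shows that $B_{ww}$, $B_{zz}$ and $B_{tt}$ never increase. It also shows that $B_{vv}$ does not increase on a step along $\mathbf e_u$.

Let step $k$ be oblique with slope $\xi$, and put $a=\mathbf e_v+\mathbf e_u/\xi$. Then $a^THd_\xi=0$ and $a-\xi^{-2}d_\xi=(1-\xi^{-2})\mathbf e_v$. Applying (3.9) to steps $k+1$ and $k$ gives

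$$(B_{k+2})_{vv}\le a^TB_{k+1}a\le(B_k)_{vv}.$$

Consequently the trace of $B_k$ is at most 6 at the start of every oblique step. Each update raises the trace by at most $|y|^2/s^Ty\le2$, so it never exceeds 10. ∎

*Remark.* A line search on $f+\mu\|g\|_1$, with fixed $\mu>0$ and Armijo constant below $\frac12$, accepts all these unit steps when $r$ is small. On the steps along $\mathbf e_u$, the merit function equals $u^2/2+O(h^3)$ at both ends. The ratio of actual to first order decrease is then $\frac12(1+u^+/u)+O(h)$. On the oblique steps the term $\mu\|g(x)\|_1\asymp\alpha$ dominates, and the ratio is close to 1.

**4. Persistence under perturbation of the problem.** We now turn to

$$\text{Minimize } \tfrac12(u^2-v^2)\quad\text{subject to } v+u^2=0. \tag{4.1}$$

Every problem sufficiently close to (4.1), in the $C^3$ norm on the unit disc, has a solution $x^*$ near 0 that satisfies the assumptions of §2.

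Call a step *well curved* if $s^Ty>\frac14|s||y|$. Fix a problem, a matrix $B_0$, a rule for choosing the later matrices, and $r>0$. Let $X_k$ be the set of starting points for which $s_0,\dots,s_{k-1}$ are well curved and $|x_j-x^*|\le2^{-j}r$ for $j\le k$.

The rule is *$K$-regular* if, for some $r>0$ and every $k\ge1$, the following holds on $X_k$: the matrix $B_k$ is positive definite, satisfies $B_ks_{k-1}=y_{k-1}$ and $|B_k|\le K$, and depends continuously on $x_0$. Nothing is assumed about the rule after a step that is not well curved.

THEOREM 4.1. *For each $K\ge1$ there is a $C^3$ neighborhood of (4.1) with the following property. Take any problem in it, any positive definite $B_0$ with $|B_0|\le K$ and $P(B_0-H)\ne0$, and any $K$-regular rule. Then there are starting points arbitrarily near $x^*$ for which $x_k\to x^*$ and*

$$\limsup_{k\to\infty}\frac{|x_{k+2}-x^*|}{|x_k-x^*|}>0.$$

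*Proof.* Equations (1.1) and (1.2) are invariant under affine changes of variables, rescaling of $g$, and replacement of $f$ by $f+\lambda^*g$. After a change near the identity and a doubling of $K$, we may assume that $x^*=0$, $\lambda^*=0$, $H=\operatorname{diag}(1,-1)$ and $g=v+q(x)+O(|x|^3)$, where $q$ is a quadratic form. Put

$$a=q(1,0),\qquad c=\tfrac12f_{uuu}(0),\qquad c'=\tfrac12f_{uuv}(0).$$

We choose the neighborhood so that $c$, $c'$ and the coefficients of $q-u^2$ are small in terms of $K$.

From now on $O$ and $o$ have their usual meanings, uniformly in $k$ as the iterates approach 0. If $B_{uu}$ is bounded away from zero, then $s,\lambda=O(|x|)$, and (1.1) gives

$$\begin{gathered}u^+=-(Es)_u-(f_u(x)-u)-\lambda g_u(x),\qquad \lambda=v^+-(Es)_v+O(|x|^2),\\ v^+=q(x)-\nabla q(x)^Tx^++O(|x|^3).\end{gathered} \tag{4.2}$$

In Lemma 1, $D$ is now a scalar with $1-o(1)\le D\le K+2$. After a step with $s_u/s_v=\sigma$, where $\sigma$ is bounded and $|\sigma|\ge\sqrt2$, the lemma gives

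$$E^+=\kappa\begin{bmatrix}1&-\sigma\\-\sigma&\sigma^2\end{bmatrix}+o(1),\qquad \frac1{\sigma^2-1}-o(1)\le\kappa\le\frac{K+2}{\sigma^2}. \tag{4.3}$$

Every step used below has $|s_u|\ge\sqrt2|s_v|$. It therefore satisfies $s^Ty\ge(\frac13-o(1))|s||y|$ and is well curved, also in the original variables.

Put $\Sigma=2\sqrt{K+2}$ and $R=K(\Sigma+2)$. Fix a small $c_0>0$, and then a sufficiently small $\delta>0$. Call a compact segment $J\subset X_k$ *ready at time $k$* if $u_k/v_k$ takes both values $\pm R$ on $J$ and, throughout $J$,

$$v_k\ne0,\quad |x_k|\le2^{-k}\delta,\quad (B_k)_{uu}\ge c_0,\quad |(E_k)_{uu}\sigma+(E_k)_{uv}|\ge c_0\ \text{ for all }\sigma\in[\sqrt2,\Sigma].$$

The first row of $E_0$ is nonzero. After reflecting $u$ if necessary, the last condition therefore holds at $k=0$. Hence segments ready at time 0 exist arbitrarily near 0. We show that a segment ready at time $k$ contains one that is ready at time $k+4$.

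*Step $k$.* Pass to a subsegment on which $u_k/v_k$ stays in $[-R,R]$ and attains both endpoints. There

$$\sigma:=s_u/s_v=(u_k/v_k-B_{uv})/B_{uu}+o(1),$$

which takes a negative value and a value above $\Sigma$. Pass to a further subsegment $J'$ on which $\sigma\in[\sqrt2,\Sigma]$, with the values $\sqrt2$ and $\Sigma$ at its two ends.

On $J'$ put $e=u_{k+1}$. By (4.2) and readiness, $|e|$ lies between two positive multiples of $|x_k|$, and $v_{k+1}=O(e^2)$. In particular, $e$ has constant sign.

With $\kappa$ from (4.3), put $\rho=\kappa/(1+\kappa)$. This number is bounded away from 0 and 1 in terms of $K$. It is at least $\frac12-o(1)$ at one end of $J'$ and at most $\frac15$ at the other.

*Step $k+1$.* By (4.2),

$$u_{k+2}=\rho e+o(e),\qquad \lambda=-\sigma\rho e+o(e),\qquad v_{k+2}=a(1-2\rho)e^2+o(e^2).$$

Here $\tau=O(e)$, so Lemma 1 gives

$$(E_{k+2})_{uu}=\big(c(1+\rho)-2a\sigma\rho\big)e+o(e),\qquad (E_{k+2})_{uv}=O(e).$$

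*Step $k+2$.* Now $\lambda=O(e^2)$, and

$$u_{k+3}=\rho(c-2a\sigma\rho)e^2+o(e^2),\qquad v_{k+3}=a\rho^2e^2+o(e^2).$$

Thus

$$\sigma':=u_{k+3}/v_{k+3}=-2\sigma+c/(a\rho)+o(1)\in[-3\Sigma,-2].$$

On this step $\tau=-a(\rho+2-\rho^{-1})e+o(e)$. Therefore

$$(E_{k+3})_{uu}=c\rho e+o(e),\qquad (E_{k+3})_{uv}=\big(c'\rho+Da(\rho+2-\rho^{-1})\big)e+o(e).$$

*Step $k+3$.* We obtain $x_{k+4}=O(|e|^3)$ and

$$u_{k+4}=e\,v_{k+3}(\Theta+o(1)),\qquad v_{k+4}=v_{k+3}^2\big(q(\sigma',1)+o(1)\big)>0,$$

where

$$\Theta=(c\sigma'+c')\rho+Da(\rho+2-\rho^{-1}).$$

Because $c$ and $c'$ are small, $\Theta\ge\frac14$ at one end of $J'$ and $\Theta\le-1$ at the other. At the two ends, then, $u_{k+4}/v_{k+4}$ has opposite signs and magnitude of order $1/|e|$. By continuity it takes both values $\pm R$.

This last step has slope $\sigma'+o(1)$. By (4.3), the first row of $E_{k+4}$ is $\kappa'(1,-\sigma')+o(1)$, with $\kappa'\ge1/(9\Sigma^2)$ and $\sigma'\le-2$. Hence $J'$ is ready at time $k+4$.

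The resulting nested compact segments have a common point. For that starting point $x_k\to0$, and $|x_{4j+2}|/|x_{4j}|$ is bounded away from zero. ∎

*Remark.* BFGS is $K$-regular for a constant $K$ depending on $B_0$. In the normalized variables, Lemma 1 shows that $B_k-G_{k-1}$ is positive semidefinite. So on $X_{k+1}$, for $k\geq1$,

$$\det B_{k+1}/\det B_k=s_k^Ty_k/s_k^TB_ks_k\le1+O(2^{-k}r).$$

The identity $\det B^+=\det G+D\,s^Ty/s_u^2$ then bounds $D$, and hence $B^+$, inductively for small $r$.

**5. Superlinear convergence with skipped updates.** In both examples the damage is done on steps that have good curvature but are not nearly tangential. We return to the general problem (NLP) and use the following rule. If

$$|g(x_k)|\le|s_k|^{3/2}, \tag{5.1}$$

compute $B_{k+1}$ from (1.3), with or without Powell's damping. Otherwise set $B_{k+1}=B_k$.

Tests of this kind were introduced for reduced Hessians by Nocedal and Overton [8]. We show that for the full matrix such a test yields a one-step rate.

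Take $x^*=0$, and choose $\mu$ so that $W=H+\mu AA^T$ is positive definite. This matrix is used only in the analysis. Following Byrd and Nocedal [4], define

$$\psi(B)=\operatorname{tr}(W^{-1}B)-\ln\det(W^{-1}B)>0.$$

The set $\mathcal K$ of positive definite matrices with $\psi(B)\le\psi(B_0)+1$ is compact. Put

$$e_k=|x_k|,\qquad F_k=B_k-W,\qquad \omega_k=|F_ks_k|/|s_k|.$$

LEMMA 4. *There are positive constants $\delta$, $c$ and $C$ such that, if $B_k\in\mathcal K$ and $0<e_k\le\delta$, then*

$$|A^Tx_{k+1}|+|P(Wx_{k+1}+F_ks_k)|+|g(x_{k+1})|\le Ce_k^2, \tag{5.2}$$

$$e_k/C\le|s_k|\le Ce_k,\qquad e_{k+1}\le C(\omega_k+e_k)e_k. \tag{5.3}$$

*If (5.1) also holds, then $s_k^Ty_k>0$ and*

$$\psi(B_{k+1})\le\psi(B_k)-c\,\omega_k^2+Ce_k^{1/2}. \tag{5.4}$$

*Proof.* The matrices of the systems (1.1) have uniformly bounded inverses, so $s_k$ and $\lambda_{k+1}-\lambda^*$ are $O(e_k)$. Taylor expansion of (1.1) shows that $A^Tx_{k+1}$, $g(x_{k+1})$ and $P(Hx_k+B_ks_k)$ are $O(e_k^2)$. Since $PH=PW$, this is (5.2).

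The linear map $x\mapsto(A^Tx,PWx)$ is injective, so $e_{k+1}=O(|F_ks_k|+e_k^2)$. Together with $e_k\le|s_k|+e_{k+1}$, this gives (5.3).

Under (5.1), the linearized constraints give $A^Ts_k=O(e_k^{1/2}|s_k|)$. Hence

$$y_k=Ws_k+O(e_k^{1/2}|s_k|).$$

It follows that $s_k^Ty_k>0$ and $\theta_k\in[0.8,1]$.

Drop the index $k$, use coordinates in which $W=I$, and scale $s$ and $y$ together so that $|s|=1$. With $\beta=s^TBs$,

$$\psi(B^+)-\psi(B)=\varphi(r):=\frac{|r|^2}{s^Tr}-\frac{|Bs|^2}{\beta}-\ln\frac{s^Tr}{\beta}.$$

The function $\varphi$ is convex on $\{r:s^Tr>0\}$ and vanishes at $Bs$. Thus $\varphi(r)\le\theta\varphi(y)\le\theta\varphi(s)+O(e^{1/2})$. Finally,

$$\varphi(s)=-|Bs-\beta s|^2/\beta-(\beta-1-\ln\beta).$$

On $\mathcal K$ this is at most a fixed negative multiple of $|Bs-\beta s|^2+(\beta-1)^2=|Bs-s|^2$, which proves (5.4). ∎

THEOREM 5.1. *Let the assumptions of §2 hold, and let $B_0$ be any symmetric positive definite matrix. If $x_0$ is sufficiently near $x^*$, then the method with test (5.1) is well defined, and the $B_k$ are bounded and uniformly positive definite. The iterates either reach $x^*$ or converge to it Q-superlinearly. The number of updates skipped before $|x_k-x^*|\le\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

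*Proof.* The iteration stops if it reaches $x^*$. Wherever Lemma 4 applies, $e_{j+1}\le\Lambda e_j$ with $\Lambda=1+C$. If the update is skipped at an index $j\ge1$, then $|s_j|^{3/2}<|g(x_j)|\le Ce_{j-1}^2$, so

$$e_j\le C'e_{j-1}^{4/3}. \tag{5.5}$$

Reduce $\delta$ so that $C\delta\le\frac14$ and $C'\delta^{1/3}\le1/(4\Lambda)$. Put

$$\nu=16C^2(\psi(B_0)+1)/c,\qquad \Gamma=(2\Lambda)^{\nu+1}.$$

Let $e_0$ be so small that $\Gamma e_0\le\delta$ and $C\sum_{j\ge0}(\Gamma2^{-j}e_0)^{1/2}\le1$.

We prove by induction that $B_j\in\mathcal K$ and $e_j\le\Gamma2^{-j}e_0$. Suppose this holds for $j\le k$. Summing (5.4) over the updating indices $j\le k$ gives $B_{k+1}\in\mathcal K$ and

$$c\sum\omega_j^2\le\psi(B_0)+1. \tag{5.6}$$

By (5.3), an index with $e_{j+1}>e_j/2$ has $\omega_j>1/(4C)$. So at most $\nu$ updating indices are of this kind.

Consider the factors $2e_{j+1}/e_j$ for $j\le k$. They are at most $2\Lambda$ at these exceptional indices and at skipped indices, and at most 1 elsewhere. By (5.5), the factor preceding any skipped index $j\ge1$ is at most $1/(2\Lambda)$. The product of all the factors is therefore at most $\Gamma$, which completes the induction.

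By (5.6) and (5.3), $\omega_k\to0$ and $e_{k+1}/e_k\to0$ along the updating indices. Suppose that $e_{k+1}\ge\gamma e_k$ for some $\gamma>0$ and infinitely many skipped indices $k$. For large such $k$, (5.5) shows that $k+1$ is an updating index. Since $F_{k+1}=F_k$,

$$F_kx_{k+1}=F_{k+1}(x_{k+2}-s_{k+1})=o(e_{k+1}).$$

By (5.2), $x_{k+1}=Px_{k+1}+O(e_k^2)$, and therefore $x_{k+1}^T(Wx_{k+1}+F_ks_k)=O(e_k^3)$. The symmetry of $F_k$ now gives

$$x_{k+1}^TWx_{k+1}=-(F_kx_{k+1})^Ts_k+O(e_k^3)=o(e_k^2).$$

This contradicts $e_{k+1}\ge\gamma e_k$. Hence the convergence is Q-superlinear.

The errors eventually decrease monotonically. By (5.5), each sufficiently late skip is accompanied by an increase of $\log(1/e_k)$ by a factor of at least $5/4$. This gives the bound on the number of skips. ∎

Theorem 5.1 does not conflict with Theorem 3.2, because test (5.1) rejects the oblique steps of §3 however benign they are.
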